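# Conservative Contextual Bandits: Safety and Regret from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Conservative Contextual Bandit (CCB), the learner minimizes regret while keeping its cumulative cost within a factor $1+\alpha$ of a baseline's at every round. For general cost functions, Deb, Ghavamzadeh and Banerjee (2024) proposed $\texttt{C-SquareCB}$, a reduction to online regression, and stated a high-probability safety and regret guarantee for it. We give a short proof of this guarantee, whose only outside ingredient is Ville's inequality. A quantity that the algorithm already computes lies between the cost it incurs and the optimal cost plus a square-root term, and the whole theorem follows from this fact. The algorithm does need a correction: as printed, it can violate the constraint and can have linear regret, even with two arms and no noise. We replace one summand of its safety condition by a constant and leave the rest unchanged. Under the original assumptions we then obtain the original bound, with a smaller additive term.

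**Keywords:** Conservative Bandits, Inverse Gap Weighting, Online Regression, Safe Exploration

## 1 Introduction

A contextual bandit learner repeatedly picks one of $K$ arms on the basis of side information and sees only the noisy cost of its choice. For non-linear costs, Foster and Rakhlin (2020) showed that an online regression oracle is enough to achieve low regret. Their algorithm turns the oracle's predictions into a distribution over arms by Inverse Gap Weighting (IGW) (Abe and Long, 1999).

Low regret does not prevent poor performance in the early rounds. Conservative bandits (Wu et al., 2016; Kazerouni et al., 2017) therefore require the learner to stay close to a trusted baseline at all times. Deb et al. (2024) combined this requirement with IGW in $\texttt{C-SquareCB}$, which falls back to the baseline whenever a *safety condition* fails. Their main result, Theorem 3.1, asserts that the algorithm is safe and pays only an additive price in regret.

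Their proof analyzes three things separately: the number of baseline rounds, the regret of the IGW rounds, and safety. It uses five lemmas, two further lemmas of Foster and Rakhlin (2020), and the Azuma–Hoeffding inequality. The general reductions of Du et al. (2021) and Yang et al. (2022) shorten the accounting of baseline rounds, but take the regret guarantee of the exploring algorithm as an input.

In this paper we analyze a single object, the running cost estimate $U_t$ inside the safety condition. We show that, summing over the IGW rounds up to any time $t$,

$$
1+\text{incurred cost}\;\le\;U_t\;\le\;\text{optimal cost}+\text{a constant}+\text{a square-root term}.
$$

The left half gives safety. The right half limits what is spent on the baseline. The two halves together bound the regret of the IGW rounds. Appendix A discusses earlier work and the origin of each tool. Our contributions are the following.

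1. **A Short Proof:** We derive the safety and regret guarantee from the inequality above, using two lemmas of a few lines each (Theorem 3.1). There are no epochs, no union bound over time, and no extra factor of $\log T$.
2. **A Smaller Additive Term:** We bound the cost of the baseline rounds instead of their number. This saves a factor $1/y_l$, where $y_l$ is the lower bound on the baseline's cost.
3. **A Correction:** The theorem is false for the algorithm exactly as printed (Proposition 4.1). Our theorem concerns the same algorithm with one summand of the safety condition replaced by a constant.

## 2 Problem Formulation

**Contextual Bandits:** In round $t\in[T]$ the learner receives contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,K}$, where $K\ge2$. They may be chosen by an adaptive adversary. The learner plays an arm $a_t$ and observes a cost $y_{t,a_t}\in[0,1]$. Let $\mathcal F_t$ contain all earlier rounds and everything known in round $t$ before an arm is drawn, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

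**Assumption 1 (Realizability).** *Some $[0,1]$-valued function $h$ in the class $\mathcal H$ satisfies $\mathbb E[y_{t,a_t}\mid\mathcal F_t,a_t]=h(\mathbf x_{t,a_t})$ for all $t$.*

We write $h_{t,a}=h(\mathbf x_{t,a})$ and $h_t^*=\min_a h_{t,a}$.

**Definition 2.1 (Regret).** With $r_t=h_{t,a_t}-h_t^*\in[0,1]$, the regret is $\mathtt{Reg_{CB}}(T)=\sum_{t=1}^T r_t$.

**Conservative Contextual Bandits:** Along with the contexts, the learner is told a baseline arm $b_t$ and its expected cost $h_{t,b_t}$. A tolerance $\alpha>0$ is given.

**Definition 2.2 (Performance Constraint).** The learner must ensure

$$
\sum_{i=1}^t h_{i,a_i}\le(1+\alpha)\sum_{i=1}^t h_{i,b_i}\qquad\text{for all }t\in[T].\tag{1}
$$

**Assumption 2 (Baseline Gap and Cost).** *There are $\Delta_l\ge0$ and $y_l>0$ such that $h_{t,b_t}-h_t^*\ge\Delta_l$ and $h_{t,b_t}\ge y_l$ for all $t$.*

Necessarily $\Delta_l,y_l\le1$, and the algorithm need not know either. Deb et al. (2024) also assume upper bounds on the gap, the baseline cost and the norm of the contexts, which we do not use.

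## 3 Reduction to Online Regression with Squared Loss

**Online Regression with Squared Loss:** An oracle $\texttt{Sq-Alg}$ receives examples one at a time. From those received so far, it predicts a value in $[0,1]$ at any queried context.

**Assumption 3 (Online Regression Regret).** *For every $m\le T$ and every sequence $(\mathbf x_j,y_j)_{j\le m}$, the oracle's successive predictions $\hat y_j$ satisfy*

$$
\sum_{j=1}^m(\hat y_j-y_j)^2-\inf_{g\in\mathcal H}\sum_{j=1}^m(g(\mathbf x_j)-y_j)^2\le\mathtt{Reg_{Sq}}(m),
$$

*where $1\le\mathtt{Reg_{Sq}}(m)\le\mathtt{Reg_{Sq}}(T)$.*

This is the form in which Deb et al. (2024) use the assumption, in both their algorithm and their proof. Fix $\delta\in(0,1)$ and set

$$
\ell=\log(4/\delta),\qquad D=\mathtt{Reg_{Sq}}(T)+\ell,\qquad \rho=1+\sqrt{KD\ell}.
$$

Since $2+\ell\le2D\le KD$, we have $\rho\le1+(KD+\ell)/2\le KD$.

Let $\mathcal S_t$ be the set of *IGW rounds* up to time $t$, those in which the safety condition holds, and let $m_t=|\mathcal S_t|$. The remaining rounds, $\mathcal S_t^c=[t]\setminus\mathcal S_t$, are *baseline rounds*.

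---

**Algorithm 1:** $\texttt{C-SquareCB}$ with a corrected safety condition

For $t=1,\dots,T$:

1. Obtain predictions $\hat y_{t,1},\dots,\hat y_{t,K}$ from $\texttt{Sq-Alg}$, and pick $z_t\in\arg\min_a\hat y_{t,a}$.
2. With $\gamma_t=\sqrt{K(m_{t-1}+1)/D}$, set
$$
p_{t,a}=\frac1{K+\gamma_t(\hat y_{t,a}-\hat y_{t,z_t})}\quad(a\ne z_t),\qquad p_{t,z_t}=1-\sum_{a\ne z_t}p_{t,a}.
$$
3. Draw $\tilde a_t\sim p_t$.
4. If (2) holds, play $a_t=\tilde a_t$ and give $(\mathbf x_{t,a_t},y_{t,a_t})$ to $\texttt{Sq-Alg}$. Otherwise play $a_t=b_t$ and leave the oracle unchanged.

---

Define

$$
\bar y_t=\sum_a p_{t,a}\hat y_{t,a},\qquad w_t=\sqrt{m_t\big(\mathtt{Reg_{Sq}}(m_t)+\ell\big)},
$$

$$
U_t=\rho+\sum_{i\in\mathcal S_t}\bar y_i+16w_t,\qquad B_t=\sum_{i\in\mathcal S_t^c}h_{i,b_i}.
$$

The safety condition in round $t$ is

$$
U_{t-1}+B_{t-1}\le(1+\alpha)\sum_{i=1}^t h_{i,b_i}.\tag{2}
$$

The printed algorithm has $\hat y_{t,\tilde a_t}$ in place of the summand $\rho$ of $U_{t-1}$, and this is the only difference. In particular, $m_{t-1}+1=|\mathcal S_t|$ on IGW rounds, so $\gamma_t$ is the tuning in Step 3 of the original proof. With the correction, (2) does not depend on the draw. Hence $\{t\in\mathcal S_t\}\in\mathcal F_t$, and on this event $a_t$ has conditional law $p_t$.

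**Theorem 3.1 (Regret Bound for C-SquareCB).** *Under Assumptions 1–3, with probability at least $1-\delta$, Algorithm 1 satisfies the performance constraint (1) and*

$$
\mathtt{Reg_{CB}}(T)\le26\sqrt{KTD}+\frac{146\,KD}{\alpha(\Delta_l+\alpha y_l)}.\tag{3}
$$

**Remark 3.1 (The original bound).** Since $y_l\le1$, inequality (3) implies the bound stated by Deb et al. (2024),

$$
\mathcal O\left(\sqrt{KT}\Big(\sqrt{\mathtt{Reg_{Sq}}(T)}+\sqrt{\log(8/\delta)}\Big)+\frac{K\big(\mathtt{Reg_{Sq}}(T)+\log(8/\delta)\big)}{\alpha y_l(\Delta_l+\alpha y_l)}\right).
$$

*Proof of Theorem 3.1.* We proceed in five steps. The two lemmas are proved in Appendix B.

**1. Two Estimates:** Write the mean squared error and the mean regret under $p_t$ as

$$
v_t=\sum_a p_{t,a}(\hat y_{t,a}-h_{t,a})^2,\qquad \bar r_t=\sum_a p_{t,a}(h_{t,a}-h_t^*).
$$

The first lemma compares the *predicted* cost, which is what enters $U_t$, directly with the optimal cost.

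**Lemma 3.1.** *In every round, $\displaystyle \bar y_t-h_t^*\le\frac{2K}{\gamma_t}+\frac{\gamma_t}4v_t$.*

The second lemma contains all the probability in the proof.

**Lemma 3.2.** *Let $\lambda=\sqrt{\ell/(KD)}$. With probability at least $1-\delta$, for all $0\le t\le T$,*

$$
\sum_{i\in\mathcal S_t}v_i\le16\big(\mathtt{Reg_{Sq}}(m_t)+\ell\big),\tag{4}
$$

$$
\sum_{i\in\mathcal S_t}r_i\le(1+\lambda)\sum_{i\in\mathcal S_t}\bar r_i+\frac\ell\lambda.\tag{5}
$$

We work on this event from now on.

**2. Two-Sided Bound on $U_t$:** We claim that for all $0\le t\le T$,

$$
1+\sum_{i\in\mathcal S_t}h_{i,a_i}\;\le\;U_t\;\le\;\sum_{i\in\mathcal S_t}h_i^*+\rho+24\sqrt{KDm_t}.\tag{6}
$$

Put $G=\sqrt{KDm_t}$, so that $w_t\le G$, and let $i$ range over $\mathcal S_t$. The $j$-th IGW round uses the parameter $\sqrt{Kj/D}$. Lemma 3.1, inequality (4) and $\sum_{j\le m}j^{-1/2}\le2\sqrt m$ give

$$
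P:=\sum_i(\bar y_i-h_i^*)\le\sum_{j=1}^{m_t}2\sqrt{\frac{KD}j}+\frac14\sqrt{\frac{Km_t}D}\cdot16D\le8G.
$$

Together with $16w_t\le16G$, this is the right half of (6). Next, by Cauchy–Schwarz and (4),

$$
\sum_i\bar r_i=P+\sum_i\sum_a p_{i,a}(h_{i,a}-\hat y_{i,a})\le P+\sqrt{m_t\sum_i v_i}\le P+4w_t\le12G.
$$

Since $\lambda G=\sqrt{m_t\ell}\le w_t$ and $\ell/\lambda=\rho-1$, inequality (5) yields

$$
\sum_i r_i\le(P+4w_t)+12w_t+\rho-1.
$$

Adding $1+\sum_i h_i^*$ to both sides gives the left half of (6).

**3. Upper Bound on $B_T$:** Let $\kappa=\Delta_l+\alpha y_l$. Assumption 2 gives $(1+\alpha)h_{i,b_i}\ge h_i^*+\kappa$. Let $\tau$ be the last baseline round and $m=m_{\tau-1}$. Condition (2) fails at $\tau$, and $B_{\tau-1}\le B_\tau=B_T$. With the right half of (6), we obtain

$$
\alpha B_T\le U_{\tau-1}-(1+\alpha)\sum_{i\in\mathcal S_{\tau-1}}h_{i,b_i}\le\rho+24\sqrt{KDm}-\kappa m\le\rho+\frac{144KD}\kappa,
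$$

where the last step is AM–GM. If there is no baseline round, then $B_T=0$ and the final bound holds trivially.

**4. Bounding the Final Regret:** The two ends of (6) bound the regret of the IGW rounds. The regret of the baseline rounds is at most their cost $B_T$. Hence

$$
\mathtt{Reg_{CB}}(T)\le24\sqrt{KTD}+\rho+\frac\rho\alpha+\frac{144KD}{\alpha\kappa}.
$$

It remains to absorb the terms with $\rho$. If $T\le KD$, then (3) holds because the regret is at most $T\le\sqrt{KTD}$. Otherwise $\rho\le KD\le\sqrt{KTD}$. For $\alpha\ge1$ this also bounds $\rho/\alpha$. For $\alpha<1$ we have $\kappa\le2$, so $\rho/\alpha\le2KD/(\alpha\kappa)$. This proves (3).

**5. Performance Constraint:** In an IGW round $t$, the bound $h_{t,a_t}\le1$, the left half of (6) and condition (2) give

$$
\sum_{i=1}^t h_{i,a_i}\le1+\sum_{i\in\mathcal S_{t-1}}h_{i,a_i}+B_{t-1}\le U_{t-1}+B_{t-1}\le(1+\alpha)\sum_{i=1}^t h_{i,b_i}.
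$$

A baseline round adds $h_{t,b_t}$ to the left side of (1) and $(1+\alpha)h_{t,b_t}$ to the right side. So (1) follows by induction on $t$. $\square$

**Remark 3.2 (Size of $\rho$).** The excess of $\rho$ over $1$ serves only to cover arbitrarily long horizons. For $\rho=1$, the proof goes through whenever (4) holds and $\sum_{i\in\mathcal S_t}(r_i-\bar r_i)\le12w_t$ for all $t$. By Azuma–Hoeffding along the IGW rounds and a union bound over $m_t$, the latter fails with probability at most $Te^{-72(1+\ell)}$. This is below $\delta/4$ for $T\le10^{70}$, and (4) fails with probability at most $\delta/4$ (Appendix B). So Theorem 3.1 also holds with $\rho=1$ for such $T$.

## 4 Counterexamples for the Printed Safety Condition

In this section we run the algorithm as printed, with $\hat y_{t,\tilde a_t}$ in place of $\rho$. Take $K=2$, $\alpha=1$, $\delta=0.1$ and $\mathcal H=\{h\}$. The two arms have fixed contexts $\mathbf x_1,\mathbf x_2$ in the unit ball, with noiseless costs $h(\mathbf x_1)=0.01$ and $h(\mathbf x_2)=0.6$. The baseline is always arm 1, so $\Delta_l=0$ and $y_l=0.01$.

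We allow any $\mathcal F_t$-measurable $\gamma_t\ge\sqrt{m_{t-1}}/10$. When $\mathtt{Reg_{Sq}}\equiv1$, this covers every choice of constants in the tuning of $\texttt{C-SquareCB}$ in Deb et al. (2024). Their theorem then promises safety and $\mathcal O(\sqrt T)$ regret with probability $0.9$.

**Proposition 4.1 (Failure of the Printed Algorithm).** *Each of the following occurs for some oracle satisfying Assumption 3 with $\mathtt{Reg_{Sq}}\equiv1$.*

*(a) The constraint (1) is violated with probability at least $1/2$.*

*(b) With probability at least $1-10^{-5}$, $\mathtt{Reg_{CB}}(T)\ge0.59\,(T/3700-1)$.*

*Proof.* Each oracle predicts $h$, except at one context, where it predicts a wrong value until it receives an example with that context. It thus differs from $h$ on at most one example, and its regret is at most $1$ on every sequence.

(a) Let the wrong prediction be $0$ at $\mathbf x_2$. In round 1, arm 2 is drawn with probability at least $1/2$. The safety condition then reads $0\le0.02$, so arm 2 is played, at cost $0.6>0.02$.

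(b) Let the wrong prediction be $1$ at $\mathbf x_1$. The draw is accepted exactly when $\hat y_{t,\tilde a_t}\le\theta_t$, where

$$
\theta_t=0.02\,t-B_{t-1}-\sum_{i\in\mathcal S_{t-1}}\bar y_i-16w_{t-1}.
$$

Until $\theta$ first reaches $1$, no draw of arm 1 is accepted, and the predictions remain $(1,0.6)$. During this time, a rejection raises $\theta$ by exactly $0.01$. An acceptance requires $\theta_t\in[0.6,1)$. It lowers $\theta$ by at least $0.58$ and at most $0.98+16\sqrt{1+\log40}<36$. Since $\theta_1=0.02$, each block of rounds with a common value $m_{t-1}=m$ starts with $\theta\in[-36,0.6)$.

To reach $1$ from within block $m$, the threshold must spend 40 consecutive rounds in $[0.6,1)$, and arm 1 must be drawn in all of them. Each such draw has conditional probability $1/(2+0.4\gamma_t)\le1/(2+\sqrt m/25)$. So the probability that $\theta$ ever reaches $1$ is at most

$$
\sum_{m\ge0}\Big(2+\frac{\sqrt m}{25}\Big)^{-40}\le2^{-40}+2^{-36}\,25^4\sum_{m\ge1}m^{-2}<10^{-5}.
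$$

Outside this event every block has at most 3700 rounds, so $T\le3700(m_T+1)$. Every IGW round plays arm 2 and incurs regret $0.59$. $\square$

**Remark 4.1 (Where the original proof fails).** The original proof absorbs the current prediction error into the margin $16w_{t-1}$, which is zero before the first IGW round. Part (a) exploits this. The proof also treats an accepted draw as a sample from $p_t$, although acceptance depends on the draw. In part (b), the only draws that would reveal the oracle's error are always rejected.

## 5 Conclusion

Once the safety condition of $\texttt{C-SquareCB}$ is corrected as in (2), its guarantee follows from the single two-sided bound (6). The proof needs Ville's inequality and elementary estimates, and it improves the additive term by a factor $1/y_l$. Without a correction, both conclusions of the theorem can fail. We have not treated the separate first-order result of Deb et al. (2024) for the KL loss.

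## Appendix A: Related Works

**Conservative Bandits.** The problem is due to Wu et al. (2016), and its linear version to Kazerouni et al. (2017). Step 3 examines the last baseline round and maximizes over the number of exploratory rounds. This device comes from that line of work; see also Du et al. (2021) and Yang et al. (2022). Charging the coming round its worst-case cost before an arm is chosen appears in the adversarial strategy of Wu et al. (2016) and in Du et al. (2021). The latter bound the expected regret under a constraint on realized rewards.

**Conservative Bandits with Regression Oracles.** The algorithm and the form of the bound are those of Deb et al. (2024), as is the induction in Step 5. Deb et al. (2026) study preference feedback with an IGW algorithm that checks safety before sampling. They obtain bounds valid at all times by restarting the oracle on doubling epochs, with extra logarithmic factors and an additive term of order $\alpha^{-2}$. We know of no earlier report of the failures in Section 4.

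**Inverse Gap Weighting and Concentration.** Lemma 3.1 isolates the part of Lemma 3 of Foster and Rakhlin (2020) that concerns predicted costs. Its proof is the standard AM–GM argument; see also Proposition 5.2 of Foster et al. (2021). The supermartingale in Lemma 3.2 is the usual one behind Freedman-type inequalities (Freedman, 1975; Beygelzimer et al., 2011). Inequality (4) is a time-uniform form of an estimate in Lemma 2 of Foster and Rakhlin (2020). What we add is the organization of the proof around (6), and the choice of $\rho$ and $\lambda$ that makes (6) hold at all times with the original margin.

## Appendix B: Proofs of the Lemmas for C-SquareCB

*Proof of Lemma 3.1.* Drop the index $t$ and let $g_a=\hat y_a-\hat y_z\ge0$. Each $a\ne z$ has $p_a\le1/K$, so $p_z\ge1/K$. Thus every arm, including $z$, satisfies

$$
p_ag_a\le\frac1\gamma\qquad\text{and}\qquad\frac1{p_a}\le K+\gamma g_a.
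$$

Summing the first inequality over $a$ gives $\bar y-\hat y_z\le K/\gamma$. For an optimal arm $a$, AM–GM and the second inequality give

$$
\hat y_a-h_a\le\frac1{\gamma p_a}+\frac\gamma4p_a(\hat y_a-h_a)^2\le\frac K\gamma+g_a+\frac\gamma4v.
$$

That is, $\hat y_z-h^*\le K/\gamma+\gamma v/4$. Adding the two bounds proves the lemma. $\square$

*Proof of Lemma 3.2.* Ville's inequality (Ville, 1939) states that a nonnegative supermartingale with $M_0=1$ satisfies $\Pr(\exists t:M_t\ge c)\le1/c$ for every $c>0$.

Let $X_t\in[-1,1]$ be $\mathcal F_{t+1}$-measurable. Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E_te^{X_t}\le\exp(\mathbb E_t[X_t+X_t^2])$. Therefore

$$
M_t=\exp\Big(\sum_{i\le t}\big(X_i-\mathbb E_i[X_i+X_i^2]\big)\Big)
$$

is a supermartingale. Taking $c=e^\ell=4/\delta$, we find that with probability at least $1-\delta/4$,

$$
\sum_{i\le t}X_i\le\ell+\sum_{i\le t}\mathbb E_i[X_i+X_i^2]\qquad\text{for all }t.\tag{7}
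$$

We apply (7) twice, each time with $X_i=0$ on baseline rounds. Recall that the type of round $i$ is $\mathcal F_i$-measurable, and that $a_i$ has conditional law $p_i$ on IGW rounds.

For (4), consider the oracle's excess loss in an IGW round,

$$
Z_i=(\hat y_{i,a_i}-y_{i,a_i})^2-(h_{i,a_i}-y_{i,a_i})^2=(\hat y_{i,a_i}-h_{i,a_i})(\hat y_{i,a_i}+h_{i,a_i}-2y_{i,a_i}).
$$

We have $|Z_i|\le1$, and $\mathbb E_iZ_i=v_i$ by Assumption 1. The last factor lies in $[-2,2]$, so $\mathbb E_iZ_i^2\le4v_i$. Thus $X_i=-Z_i/8$ satisfies $\mathbb E_i[X_i+X_i^2]\le-v_i/16$. Now (7) and Assumption 3, with $h\in\mathcal H$, give

$$
\sum_{i\in\mathcal S_t}v_i\le2\sum_{i\in\mathcal S_t}Z_i+16\ell\le2\,\mathtt{Reg_{Sq}}(m_t)+16\ell,
$$

which implies (4).

For (5), take $X_i=\lambda r_i$, which lies in $[0,1]$ because $\lambda\le1$. Since $r_i^2\le r_i$, we have $\mathbb E_i[X_i+X_i^2]\le\lambda(1+\lambda)\bar r_i$. Dividing (7) by $\lambda$ gives (5).

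The two failure probabilities sum to at most $\delta/2$. $\square$
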